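\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Mean--Variance Tradeoff of Age of Information\\ in Long Cascades of Relay-Assisted Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Xu compared three ways of operating a relay that assists a direct link. They found numerically that the bufferless preemptive relay gives both the smallest mean and the smallest variance of the age of information (AoI). We determine how far this variance can be improved when $k$ such systems are connected in series and $k$ is large. The repeated stage may be any fixed finite broadcast network with an unreliable input, with link states that are i.i.d.\ across slots and stages. Preemption minimizes the mean AoI and has variance $kv+O(1)$, where $v$ is the variance of the time to cross one stage. Suppose that the mean may exceed its minimum by $m$ slots. For $\sqrt k\ll m\ll k$ we prove that the least possible variance is $(1+o(1))(kv)^2/(12m^2)$. The lower bound allows unlimited buffers, network coding and knowledge of all future link states. It is attained asymptotically by causal relays that use local acknowledgements, have no buffer and never preempt. For $m\ll\sqrt k$ the variance of preemption is optimal to first order. For large $k$ and every $m\ge0$ the least variance is of order $1+k^2/(k+m^2)$. In particular, any fixed percentage increase of the mean reduces the variance from order $k$ to a constant.
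\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{monitor} that follows a remote process always works with data that are somewhat out of date. The age of information (AoI), the time since the generation of the newest update it has received, measures this staleness \cite{KYG,survey}. The mean AoI is the usual design target, but it does not determine the performance of every application \cite{EKE}. A receiver that is tuned to compensate a fixed lag, for instance, needs the age to stay close to that lag. It is then natural to ask how steady the age can be made, and how much freshness must be given up in return.

Zhang and Xu \cite{ZX} studied a slotted system in which a relay overhears the source and retransmits the updates that are lost on the direct link. They derived the stationary AoI distribution for three relay settings. In their numerical comparison, the relay with preemption and no buffer had both the smallest mean and the smallest variance, and they concluded that a buffer is unnecessary. This leaves open whether one policy is best in both senses when arbitrary policies compete, and whether the answer survives when an update has to pass many relays.

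For the mean the answer is known. Bedewy, Sun and Shroff \cite{BSS} proved that preemption in favor of the freshest packet minimizes the whole age process in multihop networks with exponential links. Under this policy the age at the end of a line is a sum of independent contributions of the hops. See Yates \cite{Yates} for continuous time, Ayan \emph{et al.} \cite{Ayan} for a slotted model, and \cite{MM} for a first-passage representation on general graphs. The variance of this age therefore grows linearly with the number of hops. The optimality theorem of \cite{BSS} does not cover the variance, which is not a monotone functional of the age. Other work beyond the mean treats tradeoffs between age and packet delay \cite{TM}, risk-sensitive preemption on one link \cite{LIU}, and age dispersion \cite{MYCS}. To our knowledge, the optimal tradeoff between the mean and the variance of the AoI in a long multihop network has not been determined, even up to constant factors.

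In this paper we determine it for a cascade of $k$ identical stages with memoryless link states. Each stage can be the three-node system of \cite{ZX} or a more general erasure network. If the mean AoI may exceed its minimum by $m$, where $\sqrt k\ll m\ll k$, then the least standard deviation $\sigma$ of the AoI satisfies
\[
m\,\sigma=(1+o(1))\,\frac{\text{variance of the AoI under preemption}}{\sqrt{12}} .
\]
Thus the variance computed in \cite{ZX} becomes the constant in a law that constrains all policies. The advice to omit the buffer remains valid in this range, since bufferless relays attain the law. Preemption, however, misses the least variance by an unbounded factor.

The informal reason is as follows. Moving $n$ different packets through the cascade takes about $2\sqrt{vkn}$ slots longer than moving one, where $v$ is the variance of the crossing time of a stage. Updates with spacing $L$ can be sustained at excess delay $m$ only if $2\sqrt{vkn}-nL\le m$ for all $n$, that is, only if $L\ge kv/m$. A sawtooth of period $L$ has variance $L^2/12$.

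Several ingredients come from earlier work. For first-come-first-served tandem queues, the square-root law and its connection with last-passage percolation were developed in \cite{GW,Sep,Bar,Martin}. Long tandems with an input stream or with blocking are treated in \cite{BBM,MartinB}, and the first-order delay of packet streams over erasure lines in \cite{DPK}. We use the cut-set argument of network coding \cite{ACLY}. Holding packets until a scheduled time is a classical method of jitter control \cite{VZF,MP}. Our converse extends the square-root lower bound to stages with overhearing, under arbitrary policies, and turns it into a bound on the concentration of the age. Our direct part shows that, at excess mean $m$, one gate and one packet of storage per node are enough to reach this bound.

Section II gives the model. Section III proves the lower bound, and Section IV constructs the matching policy. Section V describes the tradeoff for all $m$, Section VI evaluates it for the parameters of \cite{ZX}, and Section VII concludes. The two longer proofs are in the appendices.

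\section{System Model and Problem Formulation}

\subsection{The cascade}

A \emph{stage} is a finite directed graph with an input node and a different output node. No link enters the input or leaves the output. In each slot a random set of links is \emph{on}. These sets are independent and identically distributed across slots and stages, but the links of one stage may be dependent within a slot. We assume the following.
\begin{itemize}
\item[(A1)] There is a path from the input to the output each of whose links is on with positive probability.
\item[(A2)] The probability $q$ that all links leaving the input are off is positive.
\end{itemize}
The main example is the stage of \cite{ZX}. It has a direct link, a link to a relay and a link from the relay, which are on independently with probabilities $P_1,P_2,P_3\in(0,1)$. A single erasure link is another example.

The cascade has $k$ stages. Stage $j$ has input $d_{j-1}$ and output $d_j$. The source is $s=d_0$ and the destination is $d_k$. Slot $t$ lasts from time $t$ to time $t+1$. In each slot every node may broadcast one packet, which is received at the end of the slot over all its outgoing links that are on. As in \cite{ZX}, transmissions do not interfere.

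At each time $t\ge0$ the source generates a packet independently with probability $p\in(0,1]$. It transmits only in slots that start with a new packet. We account for this by regarding its links as off in all other slots. Stage 1 then has a modified law, which still satisfies (A1) and (A2). The stage and $p$ are fixed throughout, and all constants may depend on them. The constant $C$ may change from line to line.

We say that $(x,t)$ \emph{reaches} $(y,u)$ if a packet at node $x$ at time $t$ can be at node $y$ at time $u$ by waiting at nodes and crossing links that are on. Let $F_j(t)$ be the least $u$ such that $(d_{j-1},t)$ reaches $(d_j,u)$. The maps $F_j$ are independent and nondecreasing. The law of $F_j(t)-t$ does not depend on $t$. We write $\widetilde X$ for a variable with this law when $j=1$, and $X$ when $j\ge2$. Put
\[
\mu=\E X,\qquad v=\Var X .
\]
For integers $a,b\ge0$, the event $F_j(0)>a+b$ implies the two independent events $F_j(0)>a$ and $F_j(a)>a+b$. Hence
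\begin{equation}\label{nbu}
\Pr\{X>a+b\}\le\Pr\{X>a\}\Pr\{X>b\},
\end{equation}
and the same holds for $\widetilde X$. By (A1) both variables have exponential tails, and by (A2) we have $v>0$.

\subsection{Policies and performance metrics}

We allow a wide class of policies. Nodes have unlimited storage and start empty. The payload of a packet is a symbol from a finite alphabet $Q$ with $|Q|\ge2$. Each transmission is one symbol of $Q$, computed from the symbols that the node has generated or received. The choice of who transmits, and of the functions used, may depend on all past and future link states and generation times, and on extra randomness. It may not depend on the payloads. Ordinary forwarding, with any rules for buffering, preemption and feedback, is a special case.

The destination \emph{knows} a packet at time $t$ if, given all these choices, the payload is a function of the symbols it has received by time $t$. Let $U(t)$ be the latest generation time of a known packet, with $U(t)=0$ if there is none. The AoI is $\Delta(t)=t-U(t)$. Write
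\[
\langle f(\Delta)\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E f(\Delta(t)).
\]
The mean AoI is $\langle\Delta\rangle$, and the variance is $\Var[\Delta]=\inf_{c\in\mathbb R}\langle(\Delta-c)^2\rangle$. These are the usual stationary quantities whenever the first two moments of $\Delta(t)$ converge. For every $c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\langle\Delta\rangle-c|\le\langle(\Delta-c)^2\rangle^{1/2}.
\end{equation}

In the \emph{preemptive policy}, each node other than the source keeps only its freshest packet and broadcasts it in every slot. Denote the resulting AoI by $\Delta^*$. The following is the version for our model of the known results \cite{BSS,Yates,MM}.

\begin{Proposition}\label{pre}
Every policy satisfies $\Delta(t)\ge\Delta^*(t)$ for all $t$. Moreover, $\Delta^*(t)$ has the law of $\min\{t,\Sigma_k\}$, where $\Sigma_k$ is the sum of $\widetilde X$ and $k-1$ copies of $X$, all independent. In particular,
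\[
A_k:=\langle\Delta^*\rangle=\E\widetilde X+(k-1)\mu,\qquad
\Var[\Delta^*]=\Var\widetilde X+(k-1)v .
\]
\end{Proposition}

\begin{proof}
Let $a\ge1$. Under any policy, $U(t)\ge a$ requires that $(s,a)$ reaches $(d_k,t)$. Under the preemptive policy this is also sufficient. The condition says that $F_k\circ\dots\circ F_1(a)\le t$. Since the stages are independent, $F_k\circ\dots\circ F_1(a)-a$ has the law of $\Sigma_k$.
\end{proof}

For the three-node stage, taking $k=1$ shows that $\widetilde X$ has the law of the AoI $\Delta_{NB}^P$ in \cite[Theorem 3]{ZX}. So $\mu$ and $v$ are the mean and the variance of $\Delta_{NB}^P$ at $p=1$.

Our problem is to find
\[
V_k(m)=\inf\{\Var[\Delta]:\ \langle\Delta\rangle\le A_k+m\},\qquad m\ge0,
\]
where the infimum is over all policies. In Sections III and IV, limits are taken along an arbitrary sequence of pairs $(k,m)$ such that
\begin{equation}\label{regime}
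m/\sqrt k\to\infty,\qquad m/k\to0 .
\end{equation}
We put $\lambda=kv/m$. Under \eqref{regime} we have $k\to\infty$, $\lambda\to\infty$ and $\lambda/m\to0$.

\section{Analysis of Age of Information: A Lower Bound for All Policies}

We first bound the number of packets that can cross the cascade in a given time. We then show that a nearly constant age would need more packets than this.

A \emph{transmission} is a pair consisting of a node and a slot. \emph{Deleting} it means switching off all links that leave this node in this slot. Let $a+\Gamma_n(a)$ be the supremum, over all ways of deleting at most $n$ transmissions, of the least $t$ such that $(s,a)$ reaches $(d_k,t)$. The variable $\Gamma_n(a)$ does not depend on the policy, and its law does not depend on $a$.

\begin{Lemma}\label{cut}
If $t<a+\Gamma_n(a)$, then at time $t$ the destination knows at most $n$ of the packets generated at or after time $a$.
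\end{Lemma}

\begin{proof}
Fix the link states, the generation times, the extra randomness and the payloads generated before time $a$. Choose a set $Z$ of at most $n$ transmissions after whose deletion $(s,a)$ does not reach $(d_k,t)$. Call $(x,u)$ \emph{shielded} if $(s,a)$ does not reach it after this deletion.

We claim that the data of a shielded pair are a function of the symbols sent in $Z$. For the source this holds because $(s,u)$ is shielded only if $u<a$. For other nodes we use induction on $u$. If $(x,u)$ is shielded, then so is $(x,u-1)$. Also, each symbol that $x$ receives in slot $u-1$ is either sent in $Z$ or sent from a shielded pair. This proves the claim.

As the remaining payloads vary, the data of $(d_k,t)$ therefore take at most $|Q|^n$ values. They cannot determine $n+1$ of these payloads.
\end{proof}

The next lemma is the main step of the converse. It is proved in Appendix A.

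\begin{Lemma}\label{delay}
Suppose that $n\to\infty$ and $n/k\to0$. Then for every $\varepsilon>0$,
\[
\Pr\big\{\Gamma_n(0)>k\mu+2(1-\varepsilon)\sqrt{vkn}\big\}\to1 .
\]
\end{Lemma}

\begin{Theorem}\label{converse}
Assume (A1), (A2) and \eqref{regime}. Then
\[
V_k(m)\ge(1-o(1))\frac{(kv)^2}{12m^2}.
\]
\end{Theorem}

\begin{proof}
Fix $\varepsilon>0$, and put $w=\lceil m\rceil$ and $n=\lceil(1+\varepsilon)m/\lambda\rceil$. By \eqref{regime}, $n\to\infty$ and $n/k\to0$. We have
\[
2\sqrt{vkn}\ge2m\sqrt{1+\varepsilon},\qquad A_k+m+2\lambda+w=k\mu+2m+o(m).
\]
Lemma \ref{delay} therefore gives
\[
\rho:=\Pr\{\Gamma_n(0)\le A_k+m+2\lambda+w\}\to0 .
\]

Consider a policy with $\langle\Delta\rangle\le A_k+m$ and a real number $c$. We must bound $\langle(\Delta-c)^2\rangle$ from below, so we may assume that it is at most $\lambda^2$. Then $c\le A_k+m+\lambda$ by \eqref{cs}.

Divide the generation times into windows $I_h=[hw,(h+1)w)$, $h\ge0$. Call a window with $h\ge1$ \emph{good} if $\Gamma_n(hw)>w+c+\lambda$. Each such window is good with probability at least $1-\rho$. For $0\le u\le\lambda$, let
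\[
N_h(u)=\#\{t:\ U(t)\in I_h,\ |\Delta(t)-c|\le u\}.
\]
Since $t=U(t)+\Delta(t)$, we always have $N_h(u)\le w+2\lambda+1\le2w$ for large $k$.

Every time counted by $N_h(u)$ is at most $hw+w+c+\lambda$. If the window is good, Lemma \ref{cut} shows that $U(t)$ takes at most $n$ values at these times. The age $\Delta(t)$ takes at most $2u+1$ values, and the pair $(U(t),\Delta(t))$ determines $t$. Hence $N_h(u)\le n(2u+1)$ for a good window.

Times $t<T$ involve only windows with $h\le T/w$. Summing over these windows gives
\begin{equation}\label{anti}
\frac1T\sum_{t=0}^{T-1}\Pr\{|\Delta(t)-c|\le u\}\le\frac{n(2u+1)}w+2\rho+\frac{2w}T .
\end{equation}
Put $\lambda'=\lambda/(1+2\varepsilon)$, so that $n/w\le1/\lambda'$ for large $k$. We insert \eqref{anti} into the identity $\E Y^2=\int_0^\infty2u\Pr\{|Y|>u\}\,du$ and let $T\to\infty$. This yields
\[
\langle(\Delta-c)^2\rangle\ge\int_0^{\lambda'/2}2u\Big(1-\frac{2u+1}{\lambda'}-2\rho\Big)du
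=\frac{\lambda'^2}{12}-\frac{\lambda'}4-\frac{\rho\lambda'^2}2 .
\]
The right side is $(1-o(1))\lambda'^2/12$, and it depends neither on the policy nor on $c$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Attaining the Bound When the Relays Have No Buffer}

We now describe the \emph{gated policy}. It has two positive integer parameters, a period $L$ and a lag $D$. Let $k\ge2$.

The policy works in rounds $i=1,2,\dots$, and each round carries one packet to the destination. Stage $j$ serves round $i$ from time $S(i,j)$ until time $\tau(i,j)$. During the service, the input repeats the packet of the round. In stage 1, the source instead sends every packet that it generates during the service. Each interior node of the stage keeps the first packet it hears and repeats it, with ties broken arbitrarily. The service ends as soon as $d_j$ obtains a packet, so that $\tau(i,j)=F_j(S(i,j))$. At this moment $d_j$ sends an acknowledgement, and the other nodes of the stage erase their copies.

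The starting times are
\begin{equation}\label{rec}
S(i,j)=\max\{\tau(i,j-1),\ \tau(i-1,j+1)\},\qquad i\ge1,\quad 1\le j\le k,
\end{equation}
with the boundary values
\[
\tau(i,0)=iL,\qquad \tau(i-1,k+1)=iL+D,\qquad \tau(0,j)=0\quad(1\le j\le k).
\]
In words, round $i$ may enter the first stage from time $iL$ and the last stage from time $iL+D$. In between, its packet advances whenever the output of the next stage is empty. Packets that are early wait in a line behind the gate at the last stage.

By \eqref{rec}, the services of a stage do not overlap. For $j<k$, node $d_j$ has passed on the packet of round $i-1$ before stage $j$ starts round $i$. So no relay ever holds more than one packet, and no relay replaces a packet. This is the no-buffer-no-preemption setting of \cite{ZX}, with waiting allowed. The policy is causal. Besides instantaneous acknowledgements, it needs a signal from $d_j$ to $d_{j-1}$ that $d_j$ is empty, and a common clock at $s$ and $d_{k-1}$.

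Fix $0<\varepsilon\le1/11$ and choose
\begin{equation}\label{param}
L=\lceil(1+7\varepsilon)\lambda\rceil,\qquad D=\lceil k\mu+(1-\varepsilon)m\rceil .
\end{equation}
The deviations of round $i$ from its schedule at the two ends of the cascade are
\[
e_i=\tau(i,1)-iL\ge0,\qquad e_i'=\tau(i,k)-iL-D\ge0 .
\]
The following lemma, proved in Appendix B, shows that they are negligible compared with one period.

\begin{Lemma}\label{late}
Under \eqref{regime} and \eqref{param}, $\sup_{i\ge1}\E[e_i^3+(e_i')^3]=o(L^3)$.
\end{Lemma}

\begin{Theorem}\label{direct}
Assume (A1), (A2) and \eqref{regime}. The gated policy with the parameters \eqref{param} satisfies $\langle\Delta\rangle\le A_k+m$ for large $k$, and
\[
\Var[\Delta]\le(1+o(1))(1+7\varepsilon)^2\frac{(kv)^2}{12m^2}.
\]
\end{Theorem}

\begin{proof}
Let $U_i$ be the generation time of the packet delivered in round $i$. It lies in $[S(i,1),\tau(i,1))$. Hence the $U_i$ increase, and $iL\le U_i\le iL+e_i$.

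During the cycle $\tau(i,k)\le t<\tau(i+1,k)$ we have $\Delta(t)=t-U_i$. The values of $\Delta(t)-D$ in this cycle are therefore distinct integers in $[-e_i,\ L+e_{i+1}']$. Put $c=D+L/2$. Comparing a sum with an integral on each side of $c$, we get
\[
\sum_{t=\tau(i,k)}^{\tau(i+1,k)-1}(\Delta(t)-c)^2\le\frac{(L/2+e_i+1)^3+(L/2+e_{i+1}'+1)^3}{3}.
\]
By Lemma \ref{late} and Minkowski's inequality, the expectation of the right side is $(1+o(1))L^3/12$, uniformly in $i$.

Since $\tau(i,k)\ge iL$, only cycles with $i\le T/L$ contain times $t<T$. The times before $\tau(1,k)$ contribute a finite expected amount. Thus
\[
\langle(\Delta-c)^2\rangle\le(1+o(1))L^2/12,
\]
which is the variance bound. By \eqref{cs}, for large $k$ we have $\langle\Delta\rangle\le D+L=k\mu+(1-\varepsilon)m+o(m)$. This is at most $A_k+m$, because $A_k=k\mu+O(1)$.
\end{proof}

\section{Tradeoff Between the Performance Metrics of Age of Information}

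The two bounds match, and they also determine the order of $V_k(m)$ outside the range \eqref{regime}.

\begin{Theorem}\label{main}
Fix a stage satisfying (A1) and (A2), and fix $p\in(0,1]$.
\begin{enumerate}
\item[(i)] If $m/\sqrt k\to\infty$ and $m/k\to0$, then
\[
V_k(m)=(1+o(1))\frac{(kv)^2}{12m^2},
\]
and gated policies attain this value asymptotically.
\item[(ii)] If $k\to\infty$ and $m/\sqrt k\to0$, then $V_k(m)=(1+o(1))kv$, and the preemptive policy attains this value asymptotically.
\item[(iii)] There are positive constants $c_1,c_2,k_0$ such that for all $k\ge k_0$ and all $m\ge0$,
\[
c_1\Big(1+\frac{k^2}{k+m^2}\Big)\le V_k(m)\le c_2\Big(1+\frac{k^2}{k+m^2}\Big).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) follows from Theorems \ref{converse} and \ref{direct} by letting $\varepsilon$ tend to zero slowly.

The upper bound in (ii) is Proposition \ref{pre}. For the lower bound, fix $K>0$. The function $f(x)=\min\{(x-c)^2,K^2kv\}$ has Lipschitz constant $2K\sqrt{kv}$. For an admissible policy, $\Delta(t)-\Delta^*(t)$ is nonnegative and has long-run mean at most $m$. Hence
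\[
\langle(\Delta-c)^2\rangle\ge\E f(\Sigma_k)-2Km\sqrt{kv}.
\]
The variable $(\Sigma_k-A_k)/\sqrt{kv}$ converges in law to a standard normal variable $N$. The convergence of expectations is uniform over test functions with a common bound and a common Lipschitz constant. Therefore
\[
\liminf\frac{V_k(m)}{kv}\ge\inf_{y\in\mathbb R}\E\min\{(N-y)^2,K^2\}=\E\min\{N^2,K^2\}.
\]
Letting $K\to\infty$ proves (ii).

For (iii), we first show that every policy has $\Var[\Delta]\ge q/4$. Let $n$ be the number of slots before time $T$ in which some link of the source is on, so that $\E n\le(1-q)T$. Deleting these transmissions shows that $\Gamma_n(0)>T$. By Lemma \ref{cut}, $U$ changes at most $n$ times up to time $T$. Whenever $U(t+1)=U(t)$, the age increases by one, and so
\[
(\Delta(t)-c)^2+(\Delta(t+1)-c)^2\ge1/2 .
\]
Summing over $t<T$ gives $\langle(\Delta-c)^2\rangle\ge q/4$ for every $c$.

Part (i) holds along every sequence satisfying \eqref{regime}. Hence there is $K\ge1$ such that $V_k(m)$ is within a factor 2 of $(kv)^2/(12m^2)$ whenever $K\sqrt k\le m\le k/K$. Let $k\ge K^4$, so that this interval is nonempty. The function $V_k$ is nonincreasing. For $m\le K\sqrt k$ it lies between $V_k(K\sqrt k)$ and $\Var[\Delta^*]$, which are both of order $k$. For $m\ge k/K$ it lies between $q/4$ and $V_k(k/K)\le K^2v^2/6$. This proves (iii).
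\end{proof}

A designer may prefer to combine the two metrics into one cost $\langle\Delta\rangle+\kappa\Var[\Delta]$. The preemptive policy has cost $A_k+\kappa vk+O(1)$. The optimal cost exceeds $A_k$ by a smaller order.

\begin{Corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, for fixed $\kappa>0$ and $k\to\infty$, the infimum over all policies satisfies
\[
\inf\big(\langle\Delta\rangle+\kappa\Var[\Delta]\big)=A_k+(1+o(1))\,\frac32\Big(\frac{\kappa v^2}6\Big)^{1/3}k^{2/3}.
\]
\end{Corollary}

\begin{proof}
The infimum equals $A_k+\inf_{m\ge0}(m+\kappa V_k(m))$. By Theorem \ref{main}(iii), only values of $m$ within a constant factor of $k^{2/3}$ matter. On this range (i) holds uniformly. The function $m+\kappa(kv)^2/(12m^2)$ is minimized at $m^3=\kappa(kv)^2/6$, where it equals $3m/2$.
\end{proof}

\section{A Numerical Example}

For the three-node stage, $X$ has the law of $\min\{G_1,G_2+G_3\}$, where the $G_i$ are independent geometric variables on $\{1,2,\dots\}$ with parameters $P_i$. The values used in \cite{ZX} are $P_1=1/4$ and $P_2=P_3=1/3$. They give
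\[
\Pr\{X>n\}=2^{-n}(1+n/2),\qquad \mu=3,\qquad v=4 .
\]
The generation probability $p$ does not affect the leading terms. The minimum mean AoI is $3k+O(1)$, and preemption has variance $4k+O(1)$. Table \ref{tab} lists the asymptotic values given by Theorem \ref{main}. For the cost ``mean plus variance'', preemption pays about $4k$ above $A_k$, while by Corollary \ref{cor} the optimum pays about $(3k)^{2/3}$.

\begin{table}[!h]
\caption{Least AoI variance as $k\to\infty$, for $P_1=1/4$ and $P_2=P_3=1/3$}
\label{tab}
\centering
\begin{tabular}{c|c}
\hline
Allowed excess mean $m$ & Least variance $V_k(m)$\\
\hline
$o(\sqrt k)$ & $\sim4k$\\
$k^{3/4}$ & $\sim\frac43\sqrt k$\\
$k/\ln k$ & $\sim\frac43(\ln k)^2$\\
$\delta k$, with $\delta>0$ fixed & of order $1+\delta^{-2}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

In a long cascade of identical memoryless stages, the smallest mean AoI and the smallest AoI variance require different policies. Giving up $o(\sqrt k)$ slots of mean age does not improve the variance of preemption to first order. For $\sqrt k\ll m\ll k$, the product of the allowed excess mean and the least standard deviation is asymptotic to $kv/\sqrt{12}$. Bufferless relays with local feedback attain this value, and buffers, coding and foresight cannot improve it.

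When $m$ is of order $\sqrt k$, or at least of order $k$, we have determined the variance only up to constant factors. The exact constants in these ranges, and the tradeoff for relays without feedback, remain to be found.

\begin{thebibliography}{99}

\bibitem{KYG}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021.

\bibitem{EKE}
A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``When mean age is not enough: Distribution-aware scheduling for networked LQR control,'' arXiv:2606.04361, 2026.

\bibitem{ZX}
J.~Zhang and Y.~Xu, ``Age of information in relay-assisted status updating systems,'' arXiv:2107.01833, 2021.

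\bibitem{BSS}
A.~M. Bedewy, Y.~Sun, and N.~B. Shroff, ``The age of information in multihop networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~27, no.~3, 2019.

\bibitem{Yates}
R.~D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, pp. 5712--5728, 2020.

\bibitem{Ayan}
O.~Ayan, H.~M. G\"ursu, A.~Papa, and W.~Kellerer, ``Probability analysis of age of information in multi-hop networks,'' \emph{IEEE Netw. Lett.}, vol.~2, no.~2, pp. 76--80, 2020.

\bibitem{MM}
T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.

\bibitem{TM}
R.~Talak and E.~Modiano, ``Age-delay tradeoffs in queueing systems,'' arXiv:1911.05601, 2019.

\bibitem{LIU}
A.~Li, Y.~\.Ince, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.

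\bibitem{MYCS}
M.~Moltafet, R.~D. Yates, M.~Codreanu, and H.~R. Sadjadpour, ``Age dispersion and higher-order AoI in status update systems,'' arXiv:2608.01006, 2026.

\bibitem{GW}
P.~W. Glynn and W.~Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~4, pp. 546--572, 1991.

\bibitem{Sep}
T.~Sepp\"al\"ainen, ``A scaling limit for queues in series,'' \emph{Ann. Appl. Probab.}, vol.~7, no.~4, pp. 855--872, 1997.

\bibitem{Bar}
Yu.~Baryshnikov, ``GUEs and queues,'' \emph{Probab. Theory Related Fields}, vol.~119, pp. 256--274, 2001.

\bibitem{Martin}
J.~B. Martin, ``Limiting shape for directed percolation models,'' \emph{Ann. Probab.}, vol.~32, no.~4, pp. 2908--2937, 2004.

\bibitem{BBM}
F.~Baccelli, A.~Borovkov, and J.~Mairesse, ``Asymptotic results on infinite tandem queueing networks,'' \emph{Probab. Theory Related Fields}, vol.~118, pp. 365--405, 2000.

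\bibitem{MartinB}
J.~B. Martin, ``Large tandem queueing networks with blocking,'' \emph{Queueing Syst.}, vol.~41, pp. 45--72, 2002.

\bibitem{DPK}
E.~Domanovitz, T.~Philosof, and A.~Khina, ``The information velocity of packet-erasure links,'' arXiv:2201.04257, 2022.

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp. 1204--1216, 2000.

\bibitem{VZF}
D.~C. Verma, H.~Zhang, and D.~Ferrari, ``Delay jitter control for real-time communication in a packet switching network,'' in \emph{Proc. IEEE TriComm}, 1991.

\bibitem{MP}
Y.~Mansour and B.~Patt-Shamir, ``Jitter control in QoS networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~9, no.~4, pp. 492--502, 2001.

\bibitem{VV}
B.~Vet\H{o} and B.~Vir\'ag, ``The geometry of coalescing random walks, the Brownian web distance and KPZ universality,'' preprint, 2023.

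\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. New York: Wiley, 1986.

\bibitem{Kesten}
H.~Kesten, ``On the speed of convergence in first-passage percolation,'' \emph{Ann. Appl. Probab.}, vol.~3, no.~2, pp. 296--338, 1993.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{delay}}

For independent standard Brownian motions $B_0,\dots,B_r$, define the Brownian last-passage time
\[
\Lambda_r=\max_{0=t_0\le t_1\le\dots\le t_{r+1}=1}\ \sum_{i=0}^r\big(B_i(t_{i+1})-B_i(t_i)\big).
\]
It has the law of the largest eigenvalue of an $(r+1)\times(r+1)$ GUE matrix \cite{Bar}, and consequently $\Lambda_r/\sqrt r\to2$ in probability. Since $\Lambda_r-B_0(1)\ge0$, Fatou's lemma gives
\begin{equation}\label{blpp}
\liminf_{r\to\infty}\E\Lambda_r/\sqrt r\ge2 .
\end{equation}

We show that $r$ deletions delay the crossing of $\ell$ stages by at least about $\sqrt{v\ell}\,\Lambda_r$, and then join many such blocks. The arrival times below are coalescing random walks with a limited number of jumps. A related link between such walks and Brownian last-passage percolation appears in \cite{VV}.

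\emph{Step 1: choosing the deletions.} Fix $r\ge1$. Consider a block of $\ell$ consecutive stages that does not contain the first stage of the cascade. Renumber them $1,\dots,\ell$, and start at the input of the block at time 0. Let $H_j(t)-1$ be the first slot, from slot $t$ on, in which some link leaving the input of stage $j$ is on. The map $H_j$ is nondecreasing, and $F_j(H_j(t))-t$ has exponential tails and a law that does not depend on $t$.

Put $Y_i(0)=0$ for $0\le i\le r$, and define
\begin{align*}
Y_0(j)&=F_j(Y_0(j-1)),\\
Y_i(j)&=\max\big\{F_j(Y_i(j-1)),\ F_j(H_j(Y_{i-1}(j-1)))\big\}\qquad(1\le i\le r).
\end{align*}
By monotonicity and induction, $Y_0(j)\le Y_1(j)\le\dots\le Y_r(j)$.

We claim that at most $i$ deletions in stages $1,\dots,j$ can prevent the output of stage $j$ from being reached before time $Y_i(j)$. Use induction on $j$. If $Y_i(j)=F_j(Y_i(j-1))$, use the deletions for $(i,j-1)$. Otherwise put $t=Y_{i-1}(j-1)$, use the deletions for $(i-1,j-1)$, and also delete the transmission of the input of stage $j$ in slot $H_j(t)-1$. This input is not reached before time $t$, so it cannot be left before slot $H_j(t)$. This proves the claim.

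Define the \emph{pushes} and the walks
\begin{align*}
\xi_i(j)&=Y_i(j)-F_j(Y_i(j-1))\ge0,\\
M_i(j)&=\sum_{h=1}^j\big(F_h(Y_i(h-1))-Y_i(h-1)-\mu\big).
\end{align*}
Then
\begin{equation}\label{decomp}
Y_i(j)=j\mu+M_i(j)+\sum_{h=1}^j\xi_i(h).
\end{equation}
Let $\mathcal F_j$ be generated by all link states of stages $1,\dots,j$. Stage $j$ is independent of $\mathcal F_{j-1}$, so $(M_0,\dots,M_r)$ is a martingale for this filtration. Each coordinate is a random walk with steps distributed as $X-\mu$. Different coordinates are dependent, because they use the same links.

By \eqref{decomp} and the ordering of the $Y_i$, we have $Y_r(\ell)\ge\ell\mu+\sqrt{v\ell}\,\zeta_\ell$, where
\begin{equation}\label{zeta}
\zeta_\ell=\frac1{\sqrt{v\ell}}\ \max_{0=j_0\le j_1\le\dots\le j_{r+1}=\ell}\ \sum_{i=0}^r\big(M_i(j_{i+1})-M_i(j_i)\big).
\end{equation}

\emph{Step 2: the total push is small.} Let $Z_i=\max_{0\le j\le\ell}(Y_i(j)-j\mu)\ge0$. For $i\ge1$ put
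\[
\chi_i(h)=F_h(H_h(Y_{i-1}(h-1)))-Y_{i-1}(h-1).
\]
These variables have a common law with a finite second moment, so $\E\max_{h\le\ell}\chi_i(h)\le C\sqrt\ell$.

Given $j$, let $h\le j$ be the last index with $\xi_i(h)>0$. Then
\[
Y_i(j)=Y_{i-1}(h-1)+\chi_i(h)+(j-h)\mu+M_i(j)-M_i(h).
\]
If there is no such index, then $Y_i(j)=j\mu+M_i(j)$. The two cases together give
\[
Z_i\le Z_{i-1}+\max_{h\le\ell}\chi_i(h)+2\max_{j\le\ell}|M_i(j)| .
\]
Also $Z_0\le\max_{j\le\ell}|M_0(j)|$. By Doob's inequality, $\E Z_i\le C_r\sqrt\ell$ for all $i\le r$. Taking expectations in \eqref{decomp}, we obtain
\begin{equation}\label{push}
\E\sum_{j=1}^\ell\xi_i(j)\le C_r\sqrt\ell .
\end{equation}

\emph{Step 3: the arrival times are rarely close.} Let $x_0$ be the smallest possible value of $X$, and fix an integer $K\ge1$. Suppose that $Y_i(j-1)\le t+K$, where $t=Y_{i-1}(j-1)$. Consider the event that all links leaving the input of stage $j$ are off in slots $t,\dots,t+K-1$, and that $F_j(t+K)=t+K+x_0$. Given $\mathcal F_{j-1}$, it has probability $q^K\Pr\{X=x_0\}$, which is positive by (A2).

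On this event $F_j(Y_i(j-1))\le t+K+x_0$. Also $H_j(t)\ge t+K+1$, so that $F_j(H_j(t))\ge t+K+1+x_0$. Hence $\xi_i(j)\ge1$. It follows from \eqref{push} that
\begin{equation}\label{close}
\E\,\#\{1\le j\le\ell:\ Y_i(j-1)-Y_{i-1}(j-1)\le K\}\le C_{r,K}\sqrt\ell .
\end{equation}

\emph{Step 4: the walks become independent.} For integers $u\ge0$ let $\gamma(u)=\operatorname{Cov}(F_j(0),F_j(u))$, so that $|\gamma(u)|\le v$. The variable $F_j(0)\mathbf 1\{F_j(0)\le u\}$ depends only on slots before $u$ and is independent of $F_j(u)$. Hence
\[
\gamma(u)^2\le v\,\E[X^2\mathbf 1\{X>u\}]\to0\qquad(u\to\infty).
\]
For $i<i'$, the conditional covariance of the $j$th steps of $M_i$ and $M_{i'}$ is $\gamma(Y_{i'}(j-1)-Y_i(j-1))$. The ordering of the $Y_i$ and \eqref{close} give
\[
\frac1\ell\,\E\sum_{j=1}^\ell\big|\gamma(Y_{i'}(j-1)-Y_i(j-1))\big|\le\frac{vC_{r,K}}{\sqrt\ell}+\sup_{u>K}|\gamma(u)| .
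\]
Since $K$ is arbitrary, the left side tends to zero as $\ell\to\infty$.

Thus the predictable covariation matrix of $(M_i(\lfloor\ell t\rfloor)/\sqrt{v\ell})_{0\le i\le r}$ converges in probability to $t$ times the identity. The unscaled steps have bounded conditional fourth moments. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK}, this process converges in law to $(B_0,\dots,B_r)$. Hence $\zeta_\ell$ converges in law to $\Lambda_r$. Doob's inequality applied to \eqref{zeta} gives $\E\zeta_\ell^2\le16(r+1)^2$. Therefore $\E\zeta_\ell\to\E\Lambda_r$.

\emph{Step 5: joining the blocks.} By \eqref{blpp} we can fix $r$ with $\E\Lambda_r\ge(2-\varepsilon)\sqrt r$. Put $b=\lfloor n/r\rfloor$ and $\ell=\lfloor(k-1)/b\rfloor$. Both tend to infinity. Take $b$ consecutive blocks of $\ell$ stages, beginning with stage 2 of the cascade. Apply Step 1 to each block. The first block starts at time 0, and each later block starts at the final time $Y_r$ of the preceding one.

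This uses at most $br\le n$ deletions. The blocks are independent and their laws are invariant under time shifts, so
\[
\Gamma_n(0)\ge b\ell\mu+\sqrt{v\ell}\sum_{h=1}^b\zeta_\ell^{(h)},
\]
where the $\zeta_\ell^{(h)}$ are independent copies of $\zeta_\ell$. By Chebyshev's inequality their average tends to $\E\Lambda_r$ in probability. Moreover, $b\sqrt\ell\sim\sqrt{kn/r}$ and $k-b\ell\le b=o(\sqrt{kn})$. Hence, with probability tending to one,
\[
\Gamma_n(0)\ge k\mu+(2-\varepsilon-o(1))\sqrt{vkn}.
\]
This proves Lemma \ref{delay}. \qed

\section{Proof of Lemma \ref{late}}

We first need two estimates for last-passage percolation. Place independent copies of $X$ on the sites of $\{1,\dots,a\}\times\{1,\dots,b\}$. Let $G(a,b)$ be the largest total weight of a path from $(1,1)$ to $(a,b)$ in which each step increases one coordinate by one.

\begin{Lemma}\label{lpp}
There are constants $C,\theta_0>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that for all $1\le a\le b$ and $0\le\theta\le\theta_0$,
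\begin{align}
\E G(a,b)&\le b\mu+2(1+\varepsilon)\sqrt{vab}+C_\varepsilon a,\label{mean}\\
\E\exp\{\theta(G(a,b)-\E G(a,b))\}&\le\exp(C\theta^2b).\label{mgf}
\end{align}
\end{Lemma}

\begin{proof}
We use the following result of Martin \cite[Propositions 2.1 and 2.2, Theorem 2.4]{Martin}. For nonnegative weights with $\int_0^\infty\Pr\{X>x\}^{1/2}dx<\infty$, the limit $g(y)=\lim_{N\to\infty}\E G(\lfloor yN\rfloor,N)/N$ is finite for $y>0$, and
\[
g(y)=\mu+2\sqrt{vy}+o(\sqrt y)\qquad(y\downarrow0).
\]
By superadditivity, $\E G(a,b)\le b\,g(a/b)$. This gives \eqref{mean} when $a/b$ is below some $y_\varepsilon>0$. Otherwise $b\,g(a/b)\le a\,g(1)/y_\varepsilon$, and \eqref{mean} holds again.

For \eqref{mgf} we use the martingale method, as in \cite{Kesten}, and reveal the antidiagonals one at a time. Each path meets each antidiagonal exactly once. Given all weights outside one antidiagonal, we can therefore write $G=\max_z(c_z+X_z)$, where $z$ runs over the antidiagonal and the $c_z$ are integers. Let $\Phi$ be the conditional distribution function of $G$. For integers $y\ge\max_zc_z$ and $u\ge0$, inequality \eqref{nbu} gives
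\[
1-\Phi(y+u)\le\Pr\{X>u\}\sum_z\Pr\{X>y-c_z\}\le-\Pr\{X>u\}\ln\Phi(y).
\]
Let $G'$ be the value after resampling this antidiagonal, and take $y=G'$. The variable $\Phi(G')$ stochastically dominates a uniform variable on $[0,1]$, so $-\ln\Phi(G')$ has conditional mean at most 1. Thus, conditionally on the other weights, $G-G'$ is symmetric and $\Pr\{|G-G'|>u\}\le2\Pr\{X>u\}$.

For small $\theta$, the conditional mean of $e^{\theta(G-G')}$ is therefore at most
\[
1+2\,\E[\cosh(\theta X)-1]\le e^{C\theta^2}.
\]
The martingale difference for this antidiagonal is the conditional expectation of $G-G'$ given it and the earlier antidiagonals. By Jensen's inequality, its moment generating function given the earlier antidiagonals obeys the same bound. There are fewer than $2b$ antidiagonals, and \eqref{mgf} follows.
\end{proof}

We return to the gated policy. Its decisions are causal, and the services of a stage occupy disjoint sets of slots. We may therefore construct the process by giving each service its own independent sequence of link states, read from the moment the service starts. So the service times $\tau(i,j)-S(i,j)$ are independent. They have the law of $\widetilde X$ for $j=1$ and the law of $X$ for $j\ge2$.

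Unrolling \eqref{rec} expresses $\tau(i,j)$ as a maximum over paths that end at $(i,j)$. The steps of a path are $(0,1)$ and $(1,-1)$, and its second coordinate stays in $\{1,\dots,k\}$. The value of a path is the sum of its service times plus an initial value. For some $0\le n<i$, the path starts either at $(i-n,1)$ with initial value $(i-n)L$, or at $(i-n,k)$ with initial value $(i-n)L+D$.

The map $(i,j)\mapsto(i,i+j)$ turns the paths from $(i-n,j')$ to $(i,j)$ into increasing paths in a rectangle of size $(n+1)\times(n+1+j-j')$. Such a path uses at most the $n+1$ first-stage service times of rounds $i-n,\dots,i$. We count all of these separately. We then put new independent copies of $X$ at their sites, and at the sites of the rectangle that correspond to no service. This shows that the largest sum of service times is stochastically at most $W(n,n+1+j-j')$. Here $W(n,b)$ denotes $G(n+1,b)$ plus an independent sum of $n+1$ independent copies of $\widetilde X$.

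After decreasing $\theta_0$ if necessary, \eqref{mgf} gives
\begin{equation}\label{Wmgf}
\E e^{\theta W(n,b)}\le\exp\{\theta\,\E W(n,b)+C\theta^2b\}\qquad(b\ge n+1,\ 0\le\theta\le\theta_0).
\end{equation}
Each of $e_i$ and $e_i'$ is a maximum of terms indexed by $n$ and by the starting stage. These terms have the following stochastic upper bounds.
\begin{center}
\begin{tabular}{c|c|l}
\hline
Variable & Path & Upper bound\\
\hline
$e_i'$ & $(i-n,1)\to(i,k)$ & $W(n,n+k)-nL-D$\\
$e_i'$ & $(i-n,k)\to(i,k)$ & $W(n,n+1)-nL$\\
$e_i$ & $(i-n,1)\to(i,1)$ & $W(n,n+1)-nL$\\
$e_i$ & $(i-n,k)\to(i,1)$ & $W(n,n+1)-nL+D$, only for $n\ge k-1$\\
\hline
\end{tabular}
\end{center}
We treat the rows with the following inequality, which holds for any random variables $R_n$ and any $\theta>0$:
\begin{equation}\label{third}
\E\big[(\max_nR_n)_+^3\big]\le6\theta^{-3}\sum_n\E e^{\theta R_n}.
\end{equation}

Consider the last three rows. For large $k$ we have $D\le(\mu+1)(k-1)$, so each of their bounds is at most $W(n,n+1)-nL+(\mu+1)n$. By \eqref{mean}, $\E W(n,n+1)\le C(n+1)$. With $\theta=\theta_0$, the sum in \eqref{third} is thus at most
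\[
\sum_{n\ge0}\exp\{C(n+1)-\theta_0nL\}.
\]
This is bounded because $L\to\infty$. These rows contribute $O(1)$ to the third moments, uniformly in $i$.

For the first row, use \eqref{mean}, the inequality $\sqrt{(n+1)(n+k)}\le\sqrt{(n+1)k}+n+1$, and the identity $kv=m\lambda$. With a new constant $C_\varepsilon$, we get
\begin{align*}
\E W(n,n+k)&\le k\mu+2(1+\varepsilon)\sqrt{m\lambda(n+1)}+C_\varepsilon(n+1)\\
&\le k\mu+(1-2\varepsilon)m+\big((1+5\varepsilon)\lambda+C_\varepsilon\big)(n+1).
\end{align*}
The second line is the inequality of arithmetic and geometric means, since $(1+\varepsilon)^2\le(1-2\varepsilon)(1+5\varepsilon)$ for $\varepsilon\le1/11$. Now insert \eqref{param}. As $\lambda\to\infty$ and $L=o(m)$, for large $k$ and all $n\ge0$ we have
\[
\E W(n,n+k)-nL-D\le-\varepsilon m+L-(2\varepsilon\lambda-C_\varepsilon)(n+1)\le-\frac{\varepsilon m}2-\varepsilon\lambda(n+1).
\]

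Take $\theta=k^{-1/2}$ and put $x=m/\sqrt k$. Then $\theta m=x$ and $\theta\lambda=v/x$. By \eqref{Wmgf}, the sum in \eqref{third} is at most
\[
\sum_{n\ge0}\exp\Big\{-\frac{\varepsilon x}2-\frac{\varepsilon v(n+1)}x+\frac{C(n+k)}k\Big\}\le e^C\,\frac{2x}{\varepsilon v}\,e^{-\varepsilon x/2}.
\]
Here we used $C/k\le\varepsilon v/(2x)$, which holds for large $k$ because $x/k\to0$. Since $\theta^{-1}=\lambda x/v$, the first row contributes at most $C_\varepsilon\lambda^3x^4e^{-\varepsilon x/2}$ to the third moment, uniformly in $i$. By \eqref{regime}, $x\to\infty$, so this is $o(L^3)$. This proves Lemma \ref{late}. \qed

\end{document}
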